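# Maximum Mean Discrepancy with Unequal Sample Sizes: A Limit Theorem Uniform over All Kernels and Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Jalali and Sutherland found the asymptotic distribution of the unbiased Maximum Mean Discrepancy (MMD) estimator when the two sample sizes need not be proportional. Their theorems fix the kernel and the distributions, require second moments, leave out degenerate alternatives, and give no rate. We remove all four restrictions by enlarging the approximating family from Gaussian to Poisson polynomials. For every measurable kernel, every pair of distributions and all sample sizes, the estimator is within $C\min(n_X,n_Y)^{-1/4}$ in Kolmogorov distance of an explicit quadratic polynomial of a Poisson process, where $C$ is an absolute constant. The rate is exact for this approximation, and no Gaussian polynomial can give a uniform approximation at any rate. The theorem holds for generalized U-statistics of every order, and so extends Kolmogorov's uniform limit theorem beyond sums. From it we recover the known limit laws, fill in the missing regimes, and find a necessary and sufficient condition for the null limit.

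## 1 Introduction

A two-sample test uses $n_X$ observations from $P$ and $n_Y$ observations from $Q$ to decide whether $P=Q$. Kernel tests reject when an estimate $\widehat{\mathrm{MMD}}{}^2$ of the squared MMD exceeds a threshold (Gretton et al., 2012). Analyzing such a test, or choosing its kernel, requires an approximation to the law of this estimate.

Gretton et al. (2012) gave the null limit for proportional sample sizes. Wei, Jalali and Sutherland (2026) removed proportionality by scaling with $n_{\min}=\min(n_X,n_Y)$. They obtained a weighted chi-squared limit when the MMD is zero and a normal limit in the non-degenerate case, as instances of theorems on generalized U-statistics. In these results the kernel and distributions are fixed and have second moments. In applications the kernel is often learned, its bandwidth may shrink, and the data may be sparse or heavy-tailed.

Quantitative results cover part of this ground. Huang et al. (2023) approximate one-sample U-statistics of order two by Gaussian quadratic forms, with error $n^{-1/14}$ times a power of a moment ratio. Huang, Austern and Orbanz (2024) treat polynomials of any degree, and Huang and Orbanz (2024) show that the error can be of order $n^{-1/12}$ under third moments. For a fixed degenerate kernel with a third moment and $r$ nonzero eigenvalues, Liu et al. (2026) obtain the optimal rate $n^{-\min(r,3)/6}$. All these bounds depend on moments of the kernel. Some such dependence is unavoidable, since U-statistics can also have Poisson or stable limits (Silverman and Brown, 1978; Dabrowski et al., 2002).

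For sums, one theorem covers every case. Kolmogorov (1956) proved that a sum of $n$ i.i.d. variables is close to an infinitely divisible law, uniformly over all distributions of the summands. Suitably centered compound Poisson laws, called accompanying laws, achieve the rate $n^{-1/3}$, and the best infinitely divisible laws achieve $n^{-2/3}$ (see Arak and Zaitsev, 1988). We know of no such theorem for U-statistics of order two or more, even with one sample.

This paper proves one for any number of samples, any order and any sample sizes (Theorem 3.2). Poissonization of square-integrable U-statistics goes back to Dynkin and Mandelbaum (1983). Without moments there are two new difficulties. Hoeffding projections need not exist, so we center at a small pilot sample instead. There is also no natural scale on which to smooth, so we compare the statistic with its own local fluctuations. This is done through a dimension-free inequality for ratios of low-degree functions (Lemma A.1).

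## 2 Preliminaries

### 2.1 Maximum Mean Discrepancy

Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. For independent $X_i\sim P$ and $Y_i\sim Q$, and $n_X,n_Y\ge2$, the estimator is

$$
\widehat{\mathrm{MMD}}{}^2=\frac{\sum_{i\ne j}k(X_i,X_j)}{n_X(n_X-1)}+\frac{\sum_{i\ne j}k(Y_i,Y_j)}{n_Y(n_Y-1)}-\frac{2\sum_{i,j}k(X_i,Y_j)}{n_Xn_Y}. \tag{1}
$$

When $\mathbb E k(X,X)$ and $\mathbb E k(Y,Y)$ are finite, $\phi(X)$ and $\phi(Y)$ have means $\mu_P,\mu_Q$ and covariance operators $C_P,C_Q$. We then write

$$
\Delta=\mu_P-\mu_Q,\qquad \mathrm{MMD}^2=\|\Delta\|^2,\qquad \zeta_X=\langle\Delta,C_P\Delta\rangle,\qquad \zeta_Y=\langle\Delta,C_Q\Delta\rangle .
$$

The main theorem does not need these quantities to exist.

### 2.2 Generalized U-statistics

**Setting 1.** For $j=1,\dots,c$, let $X_{1j},X_{2j},\dots$ be observations "of type $j$" with law $\mu_j$, all independent. Let $h$ be a real measurable function of $m_j\ge1$ arguments of each type $j$, symmetric within each type. Let $n_j\ge m_j$, and put $m=\sum_jm_j$ and $n_{\min}=\min_jn_j$.

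For an index set $I$, let $|I|$ be the vector counting its elements of each type. We use multi-index notation, with $\mathbf n=(n_j)$ and $\mathbf m=(m_j)$. The generalized U-statistic is

$$
U=\binom{\mathbf n}{\mathbf m}^{-1}\sum_{|I|=\mathbf m}h(X_I),
$$

where $I$ is drawn from the first $n_j$ observations of each type. We write $U(A)$ for the same statistic computed from another collection $A$ of size $\mathbf n$. The estimator (1) has this form with $c=2$ and $\mathbf m=(2,2)$.

Throughout, $C$ denotes a constant depending only on $m$, $(x)_l=x(x-1)\cdots(x-l+1)$, and

$$
d_K(V,V')=\sup_t|\Pr(V\le t)-\Pr(V'\le t)| .
$$

### 2.3 Poisson polynomials

Let $\eta$ be a Poisson process with finite intensity. A *Poisson polynomial of degree at most $d$* is a variable

$$
\sum_{a=0}^d\ \sum_{\{x_1,\dots,x_a\}\subset\eta}g_a(x_1,\dots,x_a),
$$

with deterministic symmetric measurable $g_a$, where points are counted with multiplicity. Degree one gives the shifted compound Poisson laws.

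A *Gaussian polynomial* is an element of a finite sum of Wiener chaoses. It is either constant or has a density (Shigekawa, 1980).

## 3 Distribution of the MMD estimate

### 3.1 The accompanying statistic

We replace each sample size by a Poisson variable, and make up the resulting deficit or surplus with a fixed set of points.

**Definition 3.1.** A *pilot* $z$ consists of $K_j=\max(m_j,\lceil\sqrt{n_j}\rceil)$ points of each type $j$. Let $N_j\sim\mathrm{Poisson}(n_j)$ be independent of each other and of the observations, and put $D_j=n_j-N_j$. The *accompanying statistic* is

$$
\widetilde U^z=\binom{\mathbf n}{\mathbf m}^{-1}\sum_{|I|=\mathbf m}w(I)\,h(X_I),\qquad w(I)=\prod_{j=1}^c\frac{(D_j)_{l_j}}{(K_j)_{l_j}}. \tag{2}
$$

Here $I$ is drawn from the first $N_j$ observations of each type together with the pilot, and $l_j$ is the number of pilot points of type $j$ in $I$.

For fixed $z$, this is a Poisson polynomial of degree at most $m$. Indeed, the observations form a Poisson process with intensity $n_j\mu_j$ on the $j$th space. A term with $a_j$ observations of type $j$ has a weight of degree $m_j-a_j$ in $N_j$. That weight is a combination of the numbers $\binom{N_j-a_j}{l}$ with $l\le m_j-a_j$, which count the ways of choosing $l$ further points.

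When $c=m=1$, formula (2) is the classical accompanying law $\bar h+n^{-1}\sum_{i\le N}(h(X_i)-\bar h)$, with $\bar h$ the pilot average.

For the MMD, the weights may be applied to each sum in (1) separately, by Lemma C.2. Let $\hat\mu_P$ be the average of $\phi$ over the first pilot sample, and $\hat\kappa_P$ the average of $k$ over its distinct pairs. Put

$$
S_X=n_X\hat\mu_P+\sum_{i\le N_X}(\phi(X_i)-\hat\mu_P),\qquad
R_X=\sum_{i\le N_X}k(X_i,X_i)+D_X^2\|\hat\mu_P\|^2-(D_X)_2\,\hat\kappa_P,
$$

and define $S_Y,R_Y$ likewise. Then $S_X$ and $S_Y$ are independent infinitely divisible vectors in $\mathcal H$, and the accompanying statistic is

$$
\widetilde M^z=\frac{\|S_X\|^2-R_X}{n_X(n_X-1)}+\frac{\|S_Y\|^2-R_Y}{n_Y(n_Y-1)}-\frac{2\langle S_X,S_Y\rangle}{n_Xn_Y}. \tag{3}
$$

### 3.2 A uniform limit theorem

The following is our main result. It is proved in Appendices A–C.

**Theorem 3.2.** *In Setting 1, let $\pi$ be the law of a pilot whose points are drawn independently from the $\mu_j$. Then*

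$$
\int d_K\big(U,\widetilde U^z\big)\,\pi(dz)\le C\,n_{\min}^{-1/4},
$$

*where $C$ depends only on $m$. In particular, there is an absolute constant $C$ such that, for all $k$, $P$, $Q$, $n_X$ and $n_Y$,*

$$
\int d_K\big(\widehat{\mathrm{MMD}}{}^2,\widetilde M^z\big)\,\pi(dz)\le C\min(n_X,n_Y)^{-1/4}.
$$

The distance is computed with the pilot held fixed. By Markov's inequality, nine pilots in ten give a single Poisson polynomial that is accurate to $10Cn_{\min}^{-1/4}$ at all thresholds at once. The theorem applies equally under the null and under every alternative. Conditionally on a training set, it also applies to any learned kernel.

The next result, proved in Appendix D, shows that Gaussian polynomials do not suffice and that the exponent is exact.

**Proposition 3.3.** *Let $k(x,y)=xy$ on $[-1,1]$ and $Q=\delta_0$. Let $n=n_X\le n_Y$ be large.*

1. *If $P=\mathrm{Bernoulli}(1/n)$, then $d_K(\widehat{\mathrm{MMD}}{}^2,G)\ge1/4$ for every Gaussian polynomial $G$.*
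2. *If $P$ is uniform on $\{-1,1\}$, then $d_K(\widehat{\mathrm{MMD}}{}^2,\widetilde M^z)\ge c_0n^{-1/4}$ for every $z$ in the support of $\pi$, where $c_0>0$ is absolute.*

Theorem 3.2 also determines which limit laws can occur. For $m=1$ the following is Khinchin's characterization of the infinitely divisible laws.

**Corollary 3.4.** *Consider sequences of generalized U-statistics of total order at most $m$ with $n_{\min}\to\infty$, allowing the kernels, distributions, centering and scaling to vary freely. Their weak limits are exactly the weak limits of Poisson polynomials of degree at most $m$.*

*Proof.* Centering and scaling can be absorbed into the kernel, so Theorem 3.2 gives one inclusion.

Conversely, take a Poisson polynomial whose intensity has total mass $\lambda$. Draw each of $n$ observations from the normalized intensity with probability $\lambda/n$, and otherwise set it to a new point $*$. Let $g_a$ vanish when one of its arguments is $*$. The polynomial evaluated on this sample is a U-statistic of order $m$. Its law converges to that of the Poisson polynomial, because $\mathrm{Bin}(n,\lambda/n)\to\mathrm{Poisson}(\lambda)$ in total variation. A diagonal argument finishes the proof. ∎

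### 3.3 Fixed square-integrable kernels

For a fixed $h\in L^2$, the accompanying statistic is asymptotically a Gaussian polynomial. Write the Hoeffding decomposition as

$$
U=\theta+\sum_{0\ne\alpha\le\mathbf m}\binom{\mathbf n}{\alpha}^{-1}\sum_{|I|=\alpha}g_\alpha(X_I), \tag{4}
$$

where each $g_\alpha$ has mean zero in every argument. Let $\mathcal I_\alpha$ be the multiple Wiener–Itô integral that has order $\alpha_j$ in the $j$th of $c$ independent isonormal processes on the spaces $L^2(\mu_j)$. The results of this subsection are proved in Appendix E.

**Corollary 3.5.** *Fix the $\mu_j$ and $h\in L^2$. As $n_{\min}\to\infty$, with no condition on degeneracy or on ratios of sample sizes,*

$$
d_K\Big(U,\ \theta+\sum_\alpha\mathbf n^{-\alpha/2}\mathcal I_\alpha(g_\alpha)\Big)\to0 .
$$

Wei et al. (2026) treat degeneracy of orders zero and one. For the MMD, Corollary 3.5 gives a list of regimes that is complete up to passing to subsequences and exchanging the samples.

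**Corollary 3.6.** *Fix $k,P,Q$ with $\mathbb E k(X,X)+\mathbb E k(Y,Y)<\infty$. Let $n_X\le n_Y$ and $n_X\to\infty$.*

1. *If $\zeta_X>0$ or $n_X^2\zeta_Y/n_Y\to\infty$, then*
$$
\frac{\widehat{\mathrm{MMD}}{}^2-\mathrm{MMD}^2}{2\sqrt{\zeta_X/n_X+\zeta_Y/n_Y}}\xrightarrow{d}\mathcal N(0,1).
$$
2. *If $\zeta_X=0$, $n_X^2\zeta_Y/n_Y\to\kappa<\infty$ and $n_X/n_Y\to\rho$, then*
$$
n_X\big(\widehat{\mathrm{MMD}}{}^2-\mathrm{MMD}^2\big)\xrightarrow{d}2\sqrt\kappa\,Z_0+\sum_{l\ge1}\lambda_l(Z_l^2-1),
$$
*where the $Z_l$ are independent standard normals and the $\lambda_l$ are the eigenvalues of $C_P+\rho C_Q$.*

Part 2 includes the degenerate alternatives left open by Wei et al., as well as a mixed regime at $n_Y\asymp n_X^2$. When $P=Q$ it is their null law.

That law is stated under the weaker hypothesis $\mathrm{MMD}=0$, but uses only the spectrum of $C_P$, so it needs adjusting when $C_P\ne C_Q$. For the linear kernel with $P=\mathcal N(0,1)$ and $Q=\mathcal N(0,4)$, the weight is $1+4\rho$ rather than $1+\rho$.

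Finally, we identify the exact hypothesis for the null law. This is a two-sample analogue of a theorem of Giné and Zinn (1994). For independent $X_1,X_1',X_2,X_2'\sim P$, put

$$
\psi=k(X_1,X_2)-k(X_1,X_2')-k(X_1',X_2)+k(X_1',X_2').
$$

**Proposition 3.7.** *Fix $k$ and $P=Q$, and take any sequence of sample sizes with $n_{\min}\to\infty$. Then $n_{\min}\widehat{\mathrm{MMD}}{}^2$ is tight if and only if $\mathbb E\psi^2<\infty$. In that case*

$$
\frac{n_Xn_Y}{n_X+n_Y}\widehat{\mathrm{MMD}}{}^2\xrightarrow{d}\sum_l\lambda_l(Z_l^2-1),
$$

*where the $\lambda_l$ are the eigenvalues on $L^2(P)$ of the kernel $\bar k=\mathbb E[\psi\mid X_1,X_2]$.*

## 4 Conclusion

A single explicit family approximates the law of the MMD estimator for all kernels and distributions, with an error controlled by the smaller sample size alone. The normal and chi-squared limits are the forms it takes for a fixed square-integrable kernel.

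The exponent $1/4$ is exact for the statistic of Definition 3.1. We have not determined the best rate achievable by arbitrary Poisson polynomials, and the theory of sums suggests that it may be faster. We have also not optimized the dependence of $C$ on $m$.

## Appendix A. Ratios of low-degree functions

In this appendix, $X=(X_1,\dots,X_n)$ has independent coordinates in arbitrary spaces, and $C$ is absolute. A function has *degree at most $d$* if it is a finite sum of measurable functions that each depend on at most $d$ coordinates.

Let $X^p$ be obtained by resampling each coordinate independently with probability $p$. The operators $T_\tau b(x)=\mathbb E[b(X^p)\mid X=x]$, with $p=1-e^{-\tau}$, form a self-adjoint Markov semigroup. Define

$$
\|b\|_*=\mathbb E|b|+\int_0^{1/2}\mathbb E|b-T_\tau b|\,\tau^{-3/2}\,d\tau .
$$

**Lemma A.1.** *Let $q,q_1,\dots,q_r$ have degree at most $d\ge1$, with $q_i\ge0$ and $\sum_iq_i\le q$. Put $b_i=q_i/q$, with $0/0=0$. Then*

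*(a) $\mathbb E\big(\sqrt{b_i(X)}-\sqrt{b_i(X^p)}\big)^2\le Cd\sqrt p$ for each $i$;*

*(b) $\sum_i\|b_i\|_*\le Cd$.*

The proof adapts two facts about Hankel operators (see Peller, 2003): rational symbols give finite rank, and the trace norm controls a Besov norm. We transfer them to the cube with the rotation of Lust-Piquard (1998).

The closest result we know is the bound on the total influence of rational functions presented by Grebennikov (2026), who attributes it to GPT-6 Pro. We also recall degree-graded operators being used in a 2026 OpenAI preprint on the average sensitivity of polynomial threshold functions. Neither result is used below.

*Proof.* Replacing $q$ by $q+\eta$ and letting $\eta\downarrow0$, we may assume $q>0$, by dominated convergence and Fatou's lemma.

**Reduction to the cube.** Take two independent copies of $X$, and let a uniform $x\in\{-1,1\}^n$ select one copy in each coordinate. Flipping each sign with probability $p$ produces a pair distributed as $(X,X^p)$. Given the two copies, $q$ and the $q_i$ are polynomials of degree at most $d$ in $x$. By Jensen's inequality, it therefore suffices to prove the lemma on the cube, with flipping in place of resampling.

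Regard functions as multiplication operators on $\ell^2(\{-1,1\}^n)$, and write $\|\cdot\|_1$ for the trace norm. Let $\Pi_s$ project onto the Walsh characters of degree $s$, with $\Pi_s=0$ for $s\notin[0,n]$. Put

$$
\mathsf L=\sum_ss\Pi_s,\qquad H_s(b)=\Pi_{>s}\,b\,\Pi_{\le s},\qquad \mathcal N(b)=\sum_s\|H_s(b)\|_1 .
$$

**A rank bound.** Multiplication by $q$ or $q_i$ changes Walsh degree by at most $d$. Hence $q\operatorname{ran}\Pi_{\le s-d}$ lies in $\operatorname{ran}\Pi_{\le s}$ and is annihilated by every $H_s(b_i)$. Similarly, $q\operatorname{ran}\Pi_{>s+d}$ lies in $\operatorname{ran}\Pi_{>s}$ and is annihilated by every $H_s(b_i)^*$.

Let $E_s$ and $E_s'$ project onto the orthogonal complements of these subspaces within $\operatorname{ran}\Pi_{\le s}$ and $\operatorname{ran}\Pi_{>s}$, respectively. Then $H_s(b_i)=E_s'b_iE_s$, and so

$$
\sum_i\|H_s(b_i)\|_1\le\sum_i\|E_s'\sqrt{b_i}\|_{\mathrm{HS}}\|\sqrt{b_i}E_s\|_{\mathrm{HS}}\le\frac{\operatorname{tr}E_s+\operatorname{tr}E_s'}2=\frac12\sum_{s-d<l\le s+d}\binom nl .
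$$

The second inequality uses $\sum_ib_i\le1$, and the equality uses the invertibility of $q$. Summing over $s$,

$$
\sum_i\mathcal N(b_i)\le d\,2^n. \tag{5}
$$

**Rotation.** For $\theta\in[-\pi,\pi]$, put $b^\theta=e^{\mathrm i\theta\mathsf L}be^{-\mathrm i\theta\mathsf L}$. In one coordinate, this conjugation sends $x_1$ to $x_1\cos\theta$ plus an operator with zero diagonal in the point basis. Taking tensor products, the diagonal of $b^\theta$ is the average of $b$ over flips of probability $p=\sin^2(\theta/2)$.

**Proof of (a).** The Powers–Størmer inequality states that $\|\sqrt A-\sqrt B\|_{\mathrm{HS}}^2\le\|A-B\|_1$ for positive semidefinite matrices. Also $[\mathsf L,b]=\sum_s(H_s(b)-H_s(b)^*)$. For $b=b_i$, the left side of (a) therefore equals

$$
2^{-n}\|(\sqrt b)^\theta-\sqrt b\|_{\mathrm{HS}}^2\le2^{-n}\|b^\theta-b\|_1\le2^{-n}|\theta|\,\|[\mathsf L,b]\|_1\le2d|\theta|\le2\pi d\sqrt p .
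$$

**Proof of (b).** Put $b_{[l]}=\sum_s\Pi_{s+l}b\Pi_s$, so that $b^\theta=\sum_le^{\mathrm il\theta}b_{[l]}$. Define

$$
\Phi(y)=\sum_{l\ge1}\binom{l+1}2y^{l-1}b_{[l]} .
$$

Let $a_l$ be the Taylor coefficients of $(1-y)^{-3/2}$. Since $a_l/a_{l-1}=(2l+1)/(2l)$, induction gives $a_l^2\le2l+1$. Squaring the series gives

$$
\Phi(y)=\sum_sA_s(y)H_s(b)B_s(y),\qquad A_s(y)=\sum_{l\ge0}a_ly^l\Pi_{s+1+l},\quad B_s(y)=\sum_{l\ge0}a_ly^l\Pi_{s-l}.
$$

For every vector $v$ we have $\int_0^1\|A_s(y)v\|^2dy\le\|v\|^2$, and likewise for $B_s$. Applying Cauchy–Schwarz to each term of a singular value decomposition of $H_s(b)$ yields

$$
\int_0^1\|\Phi(y)\|_1\,dy\le\mathcal N(b). \tag{6}
$$

The operator $e^{\mathrm i\theta}\Phi(ye^{\mathrm i\theta})$ is unitarily conjugate to $\Phi(y)$. Thus $\|\Phi\|_1$ is radial, and by the maximum principle it is nondecreasing in the radius. Put $\varphi(y)=\|\Phi((1+y)/2)\|_1$. As a function of $\theta$, the operator $e^{\mathrm i\theta}\Phi(ye^{\mathrm i\theta})$ has trace norm at most $\varphi(y)$. By Cauchy's estimates, its second derivative has trace norm at most $C\varphi(y)/(1-y)^2$.

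Termwise integration shows that

$$
\sum_{l\ge1}e^{\mathrm il\theta}b_{[l]}=2\int_0^1(1-y)\,e^{\mathrm i\theta}\Phi(ye^{\mathrm i\theta})\,dy ,
$$

and the terms with $l\le-1$ give the adjoint. Hence

$$
\|b^\theta+b^{-\theta}-2b\|_1\le C\int_0^1(1-y)\min\Big(1,\frac{\theta^2}{(1-y)^2}\Big)\varphi(y)\,dy .
$$

By (6), the integral of this against $\theta^{-2}d\theta$ is at most $C\mathcal N(b)$. The trace norm dominates the $\ell^1$ norm of the diagonal. Under the substitution $1-e^{-\tau}=\sin^2(\theta/2)$, the measures $\tau^{-3/2}d\tau$ and $\theta^{-2}d\theta$ are comparable for $\tau\le1/2$. Thus $\|b\|_*\le\mathbb Eb+C2^{-n}\mathcal N(b)$, and (5) gives (b). ∎

**Lemma A.2.** *Let $b$ and $g$ be bounded, with $g\ge0$ and $\sup T_\tau g\le a/\sqrt\tau$ for $0<\tau\le1/2$. Then $\mathbb E[bg]\le Ca\|b\|_*$.*

*Proof.* Let $\tau_0\in[1/4,1/2]$ and $\tau_i=2^{-i}\tau_0$. Telescoping gives $b=T_{\tau_0}b+\sum_{i\ge1}T_{\tau_i}(b-T_{\tau_i}b)$. By self-adjointness,

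$$
\mathbb E[bg]\le2a\,\mathbb E|b|+a\sum_{i\ge1}\tau_i^{-1/2}\,\mathbb E|b-T_{\tau_i}b| .
$$

Now average over $\tau_0$ with respect to $d\tau_0/\tau_0$. ∎

## Appendix B. Local fluctuations of generalized U-statistics

A *balanced slice* is the set $\{x\in\{0,1\}^{2\ell}:\sum_ix_i=\ell\}$ with the uniform measure. On any finite product of balanced slices, every polynomial $f$ of total degree at most $m$ satisfies

$$
\mathbb Ef^4\le C(\mathbb Ef^2)^2. \tag{7}
$$

This is a standard consequence of Lee and Yau (1998). They show that the random transposition chain on a balanced slice, normalized to have spectral gap one, has log-Sobolev constant bounded below by an absolute constant. The bound passes to products and implies $L^2\to L^4$ hypercontractivity after an absolute time (Diaconis and Saloff-Coste, 1996). Polynomials of degree at most $m$ involve only eigenvalues at most $m$, which gives (7).

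Group the slices into independent coordinates. Write $\mathbb E_J$ and $\operatorname{Var}_J$ for the mean and variance over the coordinates in $J$, with the others fixed. The quantity in the next lemma is a variant of one used by Kane (2014).

**Lemma B.1.** *Let $f$ be as in (7), and let $J$ contain each coordinate independently with probability $p$. Then, with $0/0=0$,*

$$
\mathbb E\,\frac{\operatorname{Var}_Jf}{\mathbb E_Jf^2}\le C\sqrt p .
$$

*Proof.* Fix $\eta>0$. Put $a_J=\operatorname{Var}_Jf/\mathbb E_J(f^2+\eta)$ and $\beta(p)=\mathbb Ea_J$. Let $B=16m^2$ and suppose $p\le1/B$. Take an independent random set $J'$ such that $I=J\cup J'$ has density $Bp$. The density of $J'$ is at most $Bp$.

The function $a_J$ does not depend on the coordinates in $J$, and it is a ratio as in Lemma A.1 with $d=2m$. Part (a) of that lemma, applied for fixed $J$, gives

$$
\mathbb E\operatorname{Var}_I\sqrt{a_J}=\mathbb E\operatorname{Var}_{J'}\sqrt{a_J}\le C\sqrt p .
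$$

Let $v=(f^2+\eta)/\mathbb E_I(f^2+\eta)$. Then $\mathbb E_Iv=1$, and $\mathbb E_Iv^2\le C$ by (7). Cauchy–Schwarz gives

$$
\big|\mathbb E_I\sqrt{a_J}-\mathbb E_I[v\sqrt{a_J}]\big|^2\le C\operatorname{Var}_I\sqrt{a_J}.
$$

Consequently

$$
\mathbb E_Ia_J\le2\,\mathbb E_I[va_J]+C\operatorname{Var}_I\sqrt{a_J}=\frac{2\,\mathbb E_I\operatorname{Var}_Jf}{\mathbb E_I(f^2+\eta)}+C\operatorname{Var}_I\sqrt{a_J}.
$$

In the Hoeffding decomposition of $f$ over $I$, the quantity $\mathbb E_I\operatorname{Var}_Jf$ is the total variance of the components that meet $J$. Given $I$, each component meets $J$ with probability at most $m/B$. Hence $\beta(p)\le(2m/B)\beta(Bp)+C\sqrt p$, that is,

$$
\frac{\beta(p)}{\sqrt p}\le\frac12\,\frac{\beta(Bp)}{\sqrt{Bp}}+C .
$$

For $p>1/B$ we have $\beta(p)/\sqrt p\le\sqrt B$. Iterate, and then let $\eta\downarrow0$. ∎

We now return to Setting 1. Let $f$ be $U-t$ with some observations frozen at arbitrary values, leaving $\nu_j$ independent observations of type $j$. Take an integer $1\le M\le\min_j\nu_j$, and put $\ell_j=\lfloor\nu_j/M\rfloor$.

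A *pool* consists, for each $j$, of $\ell_j$ of these observations and $\ell_j$ spare independent ones. A *half* $A$ is a set of $\ell_j$ pool indices of each type. We write $f(A)$ for $f$ computed from $A$ and the observations outside the pool.

Relabel the pool by an independent uniform permutation within each type. This does not change its law. Let $\mathcal F$ be generated by all observations before the relabeling. Given $\mathcal F$, all the $f(A)$ have the same mean $\bar f$ and variance $\sigma^2$.

**Lemma B.2.** *(a) We have $\mathbb E[\sigma^2/(\sigma^2+\bar f^2)]\le C/\sqrt M$.*

*(b) If $A\setminus A'$ has at most $\delta\ell_j$ elements of each type $j$, then $\mathbb E[(f(A)-f(A'))^2\mid\mathcal F]\le4m\delta\sigma^2$.*

*Proof.* (a) Form $M$ disjoint pools and choose a uniform half of each. Given all observations, $f$ is a polynomial of degree at most $m$ in the membership indicators. Apply Lemma B.1, with the pools as coordinates and $p=1/M$. The set $J$ is a singleton with probability at least $1/e$. The selected observations are again independent with laws $\mu_j$. So for every singleton, the ratio in Lemma B.1 has the same unconditional law as $\sigma^2/(\sigma^2+\bar f^2)$.

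(b) Given $\mathcal F$, the relabeled pair $(A,A')$ can be generated as follows. Choose a uniform perfect matching within each type, and let uniform signs $x$ select one element from each pair. Then flip a uniform set $J$ of pairs that has the required size in each type.

Given the matching, $f$ has degree at most $m$ in $x$. The mean squared change is therefore at most

$$
4\sum_S\hat f(S)^2\Pr(S\cap J\ne\emptyset)\le4m\delta\operatorname{Var}_xf .
$$

The average of $\operatorname{Var}_xf$ over matchings is at most $\sigma^2$. ∎

## Appendix C. Proof of the uniform limit theorem (Theorem 3.2)

We first show that an affine recombination of a small part of the sample rarely moves $U$ across a threshold. The threshold is allowed to depend on that part.

**Proposition C.1.** *Let $\varepsilon\le1/2$ and $L_j\ge1$. Let $X$ and $\omega$ be disjoint collections of independent observations. Suppose $X$ has $n_j-L_j$ observations of type $j$, and $\omega$ has a fixed number between $L_j$ and $\varepsilon n_j$. Let $A$ range over the sets of $L_j$ indices of each type in $\omega$, and fix one such set $A_0$. Put*

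$$
u=U(X\cup\omega_{A_0}),\qquad \tilde u=\sum_A\gamma_AU(X\cup\omega_A),
$$

*where the $\gamma_A$ are deterministic, $\sum_A\gamma_A=1$ and $\sum_A|\gamma_A|\le\Lambda$. Then*

$$
\mathbb E\sup_t\Pr\big(\min(u,\tilde u)\le t<\max(u,\tilde u)\mid\omega\big)\le C\Lambda^2\sqrt\varepsilon .
$$

*Proof.* By right-continuity, all suprema may be taken over rational $t$.

Let $\omega'$ be an independent copy of $\omega$, and let $u'$ be the corresponding value of $u$, with the same $X$. Put

$$
q=(u-u')^2+(\tilde u-u')^2 .
$$

For fixed $(\omega,\omega')$, this has degree at most $2m$ in $X$. Take further independent copies $(\omega_i,\omega_i')$ for $i\ge0$, giving $u_i$, $u_i'$ and $q_i$.

Let $\xi(X)$ be the lower conditional median of $u$ given $X$, and $\varrho_r(X)$ that of $q_1+\dots+q_r$. Define

$$
S_{r,t}=\{x:(t-\xi(x))^2<2\varrho_r(x)\}.
$$

**Step 1: the sets $S_{r,t}$ are thin.** With $T_\tau$ acting on $X$, we claim that for all $r\ge1$ and all $t$,

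$$
\sup_xT_\tau\mathbf 1_{S_{r,t}}(x)\le C\Lambda^2\sqrt{r\varepsilon/\tau}\qquad(0<\tau\le1/2). \tag{8}
$$

Given $X$, the events $u_0\le\xi\le u_0'$ and $\sum_{i=1}^rq_i\ge\varrho_r$ are independent, with probabilities at least $1/4$ and $1/2$. If both hold and $X\in S_{r,t}$, then $|u_0-t|<\sqrt{q_0}+(2\sum_{i=1}^rq_i)^{1/2}$. Thus

$$
\mathbf 1_{S_{r,t}}(X)\le8\Pr\big((u_0-t)^2<R\mid X\big),\qquad R=3\sum_{i=0}^rq_i. \tag{9}
$$

Fix $x$ and the set of coordinates resampled by $T_\tau$, and freeze the other coordinates of $x$. If $n_j'$ coordinates of type $j$ are resampled, then $u_0-t$ depends on $\nu_j=n_j'+L_j$ free observations of that type. We show that

$$
\Pr\big((u_0-t)^2<R\big)\le C\Lambda^2\max_j\sqrt{r\varepsilon n_j/\nu_j}. \tag{10}
$$

Put $e_j=2(r+1)\varepsilon n_j$ and $M=\lfloor\min_j\nu_j/(2e_j)\rfloor$. If $M=0$, then (10) is trivial. Otherwise $\ell_j=\lfloor\nu_j/M\rfloor\ge e_j$, so a single pool can hold all the $\omega_i$ and $\omega_i'$ for $0\le i\le r$.

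Every U-statistic appearing in $R$ is then computed from a half of this pool. Any two of these halves differ in at most $L_j\le\ell_j/(2(r+1))$ elements of type $j$. Lemma B.2(b), Minkowski's inequality and $\sum_A\gamma_A=1$ give

$$
\mathbb E[R\mid\mathcal F]\le12m\Lambda^2\sigma^2 .
$$

If $\sigma=0$, the event in (10) has conditional probability zero. In general it requires $|u_0-t-\bar f|\ge|\bar f|/2$ or $R>\bar f^2/4$. By the inequalities of Chebyshev and Markov, its conditional probability is at most $C\Lambda^2\sigma^2/(\sigma^2+\bar f^2)$. Lemma B.2(a) now gives (10).

Finally, $n_j'$ is binomial with at least $n_j/2$ trials and success probability $1-e^{-\tau}$. So $\mathbb E[1/\nu_j]\le\mathbb E[1/(n_j'+1)]\le C/(n_j\tau)$. Averaging (10) and using (9) proves (8).

**Step 2: large values of $q$.** Put $b_r=q/(q+q_1+\dots+q_r)$, viewed as a function of $X$ for fixed values of all the $\omega$'s. The $r+1$ terms of the denominator are exchangeable as random functions of $X$. Lemma A.1(b) therefore gives

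$$
\mathbb E\|b_r\|_*\le C/r. \tag{11}
$$

By the definition of the median, $\mathbf 1\{q>\varrho_r\}\le4\,\mathbb E[b_r\mid X,\omega,\omega']$. In particular, $\Pr(q>\varrho_r)\le4/(r+1)$.

Apply Lemma A.2 to $b_r$ and $\mathbf 1_{S_{2r,t}}$. By (8), the resulting bound does not depend on $t$. Together with (11), this yields

$$
\mathbb E\sup_t\Pr\big(q>\varrho_r,\ X\in S_{2r,t}\mid\omega,\omega'\big)\le C\Lambda^2\sqrt{r\varepsilon}\;\mathbb E\|b_r\|_*\le C\Lambda^2\sqrt{\varepsilon/r}. \tag{12}
$$

**Step 3: summation.** Suppose $\min(u,\tilde u)\le t<\max(u,\tilde u)$. Let $v$ be whichever of $u,\tilde u$ is farther from $\xi$. Then $|v-\xi|\ge|t-\xi|$ and $|v-\xi|>0$.

Given $(X,\omega)$, with probability at least $1/2$ the value $u'$ lies weakly on the other side of $\xi$ from $v$. In that case $q\ge(v-\xi)^2$, and so $(t-\xi)^2<2q$. At the cost of a factor of two, it suffices to treat this last event.

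Consider the first power of two $r$ with $q\le\varrho_r$, if there is one. This shows that the event is contained in

$$
\{X\in S_{1,t}\}\ \cup\bigcup_{r=1,2,4,\dots}\{q>\varrho_r,\ X\in S_{2r,t}\}\ \cup\bigcap_{r=1,2,4,\dots}\{q>\varrho_r\}.
$$

The first set is independent of $(\omega,\omega')$, and it has probability at most $C\Lambda^2\sqrt\varepsilon$ by (8) at $\tau=1/2$. The last set is null and does not depend on $t$. Summing (12) over powers of two completes the proof. ∎

Next we write the accompanying statistic in the required form. Fix $\mathbf N=(N_j)$, and consider the pilot together with the first $\max(n_j,N_j)$ observations of each type. Set $w(I)=0$ if $I$ contains an observation of type $j$ with index above $N_j$.

**Lemma C.2.** *There are coefficients $\gamma_A$, indexed by sets of size $\mathbf n$ and depending only on $\mathbf n$, $\mathbf m$ and $\mathbf N$, such that*

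$$
\sum_{A\supset I}\gamma_A=w(I)\quad\text{whenever }|I|\le\mathbf m,\qquad\sum_A|\gamma_A|\le C\prod_j(1+|D_j|/K_j)^{m_j}.
$$

*Every $A$ with $\gamma_A\ne0$ contains the first $n_j-\max(K_j,D_j)$ observations of type $j$. In particular, $\sum_A\gamma_A=1$ and $\widetilde U^z=\sum_A\gamma_AU(A)$.*

*Proof.* Taking products over types reduces the lemma to $c=1$. Define $s$ and $G$ as follows.

- If $D\ge0$, put $s=D$ and $G=\{N+1,\dots,n\}$.
- If $D<0$, put $s=K$ and $G=\{n-K+1,\dots,N\}$.

For an integer $0\le a\le\min(K,s)$, let $\gamma^{(a)}$ be the law of the random set consisting of the first $n-s$ observations, $a$ uniformly chosen pilot points, and $s-a$ uniformly chosen elements of $G$. If $I$ has $l$ pilot points and $l'$ elements of $G$, then

$$
\sum_{A\supset I}\gamma^{(a)}_A=\frac{(a)_l}{(K)_l}\,\frac{(s-a)_{l'}}{(|G|)_{l'}} .
$$

The right side is a polynomial in $a$ of degree at most $m$. Its value at $a=D$ is $w(I)$, because $s-D$ equals $0$ when $D\ge0$ and $|G|$ when $D<0$.

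If $0\le D\le K$, take $\gamma=\gamma^{(D)}$. Otherwise $\min(K,s)=K$, and we use Lagrange extrapolation to $a=D$ from the nodes $i\lfloor K/m\rfloor$, $0\le i\le m$. The absolute values of the Lagrange coefficients sum to at most $C(1+|D|/K)^m$. ∎

**Proof of Theorem 3.2.** Draw the pilot from $\pi$ and condition on $\mathbf N$. Put $L_j=\max(K_j,D_j)$. Let $X$ consist of the first $n_j-L_j$ observations of each type. Let $\omega$ consist of the pilot and the remaining observations up to index $\max(n_j,N_j)$. Then $\omega$ has at most $2K_j+|D_j|$ points of type $j$.

Put $W=1+\max_j|D_j|/\sqrt{n_j}$. By Lemma C.2, Proposition C.1 applies to $u=U$ and $\tilde u=\widetilde U^z$, with

$$
\varepsilon=\max_j\frac{2K_j+|D_j|}{n_j}\le CWn_{\min}^{-1/2},\qquad\Lambda\le CW^m .
$$

If $\varepsilon>1/2$, its conclusion holds trivially.

The statistic $U$ is independent of the pilot, and the pilot is part of $\omega$. Moving the supremum inside the conditional expectation gives

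$$
\int d_K(U,\widetilde U^z)\,\pi(dz)\le\mathbb E\sup_t\Pr\big(\min(u,\tilde u)\le t<\max(u,\tilde u)\mid\mathbf N,\omega\big)\le Cn_{\min}^{-1/4}\,\mathbb EW^{2m+1/2}.
$$

Standardized Poisson variables with mean at least one have uniformly bounded moments of each order, and $c\le m$. Hence $\mathbb EW^{2m+1/2}\le C$. ∎

## Appendix D. Proof of the lower bounds (Proposition 3.3)

**Part 1.** Here $n(n-1)\widehat{\mathrm{MMD}}{}^2=B(B-1)$ with $B\sim\mathrm{Bin}(n,1/n)$. This variable is nonnegative, and its atom at zero has mass tending to $2/e$. Its Kolmogorov distance from any atomless law is at least $1/e-o(1)$. Its distance from any constant is at least $1-2/e-o(1)$. Both limits exceed $1/4$.

**Part 2.** Let $\bar z$ be the mean of the first pilot sample, so that $\hat\kappa_P=\bar z^2-(1-\bar z^2)/(K-1)$. Put $S=\sum_{i\le N}X_i+D\bar z$. Formulas (1) and (3) become

$$
n(n-1)\widehat{\mathrm{MMD}}{}^2+n=\Big(\sum_{i\le n}X_i\Big)^2,\qquad
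n(n-1)\widetilde M^z+n=S^2+(1-\bar z^2)\Big(D-\frac{D(D-1)}{K-1}\Big).
$$

The first expression is never negative.

Suppose $|\bar z|\le1/2$. The event $-2\sqrt n\le D\le-\sqrt n$ has probability bounded below, and on it the second expression is at most $S^2-\frac34\sqrt n$. Given any such $D$, the de Moivre–Laplace local theorem shows that $|S|\le n^{1/4}/2$ with probability at least a constant times $n^{-1/4}$. So the second expression is negative with probability at least $c_0n^{-1/4}$.

Now take any sequence of pilots with $|\bar z|>1/2$. Along a subsequence, $\bar z\to z_0$ with $|z_0|\ge1/2$. After division by $n$, the two expressions converge in law to $\chi_1^2$ and $(1+z_0^2)\chi_1^2$, respectively. Hence the Kolmogorov distance is bounded below uniformly over these pilots. ∎

## Appendix E. Proofs for fixed kernels

**Proof of Corollary 3.5.** We may assume that some $g_\alpha$ is nonzero. By Theorem 3.2, it suffices to treat $\widetilde U^z$ with $z\sim\pi$. Lemma C.2 and (4) give

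$$
\widetilde U^z=\theta+\sum_\alpha\binom{\mathbf n}\alpha^{-1}\sum_{|I|=\alpha}w(I)g_\alpha(X_I).
$$

Given $\mathbf N$, the summands are orthogonal. The variables $D_j/K_j$ and $N_j/n_j$ have bounded moments. So the terms of index $\alpha$ with $l_j$ pilot points of type $j$ have total second moment at most

$$
C\mathbf n^{-\alpha}\|g_\alpha\|_2^2\prod_j(K_j/n_j)^{l_j}.
$$

This is $o(\mathbf n^{-\alpha})$ unless every $l_j$ is zero.

The remaining terms, multiplied by $\mathbf n^{\alpha/2}$, converge jointly in law to the $\mathcal I_\alpha(g_\alpha)$. This is the argument of Dynkin and Mandelbaum (1983), which we recall. For one type and a mean-zero $f\in L^2$, Newton's identities, the central limit theorem and the law of large numbers give

$$
n^{-a/2}\sum_{i_1,\dots,i_a\le N\ \text{distinct}}f(X_{i_1})\cdots f(X_{i_a})\xrightarrow{d}\mathcal I_a(f^{\otimes a}),
$$

jointly for finitely many $f$ and $a$. Independence of the types extends this to the kernels $\bigotimes_jf_j^{\otimes\alpha_j}$, with no condition on ratios of sample sizes. These kernels span a dense subspace of the possible $g_\alpha$. The normalized sum and the Wiener integral both have $L^2$ norm $\sqrt{\alpha!}\,\|g_\alpha\|_2$, so the convergence extends to all $g_\alpha$.

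Subtract $\theta$ and divide by $\max\{\mathbf n^{-\alpha/2}:g_\alpha\ne0\}$. Every sequence of sample sizes has a subsequence along which the coefficients of the nonzero components converge, one of them to $1$. Along this subsequence, both variables in the statement converge to the same nonconstant Gaussian polynomial. Its law is atomless, so Pólya's theorem gives convergence in $d_K$. ∎

**Proof of Corollary 3.6.** Write $\phi_P=\phi-\mu_P$ and $\phi_Q=\phi-\mu_Q$. The Hoeffding components of (1) are

$$
g_{10}=2\langle\Delta,\phi_P\rangle,\quad g_{01}=-2\langle\Delta,\phi_Q\rangle,\quad g_{20}=\langle\phi_P,\phi_P\rangle,\quad g_{02}=\langle\phi_Q,\phi_Q\rangle,\quad g_{11}=-2\langle\phi_P,\phi_Q\rangle .
$$

Let $G_P$ and $G_Q$ be independent centered Gaussian vectors with covariances $C_P$ and $C_Q$, and put $G=G_P/\sqrt{n_X}-G_Q/\sqrt{n_Y}$. The approximation in Corollary 3.5 is

$$
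\mathrm{MMD}^2+2\langle\Delta,G\rangle+\big(\|G\|^2-\mathbb E\|G\|^2\big).
$$

The linear term is normal with variance $4(\zeta_X/n_X+\zeta_Y/n_Y)$. The quadratic term has variance $O(n_X^{-2})$, so it is negligible in part 1.

In part 2, $\sqrt{n_X}\,G\to G_P-\sqrt\rho\,G_Q$, and the centered squared norm of this limit is $\sum_l\lambda_l(Z_l^2-1)$. After multiplication by $n_X$, the linear term depends only on $G_Q$, and its variance tends to $4\kappa$. If $\kappa>0$ then $\rho=0$, so the two limits are independent. ∎

**Proof of Proposition 3.7.** Suppose $\mathbb E\psi^2<\infty$. By Fubini's theorem, we can fix $X_1'$ and $X_2'$ so that $\psi$ is square-integrable in $(X_1,X_2)$. Symmetrizing gives a function $a$ with $k(x,y)-a(x)-a(y)\in L^2(P\otimes P)$.

Subtracting $a(x)+a(y)$ from $k$ changes neither (1) nor $\psi$. So Corollary 3.5 applies, with $g_{20}=g_{02}=\bar k$, $g_{11}=-2\bar k$, and all other components zero. Its approximating variable is distributed as $(1/n_X+1/n_Y)\sum_l\lambda_l(Z_l^2-1)$. This gives the stated limit, and hence tightness.

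Conversely, assume tightness. After passing to a subsequence and possibly exchanging the samples, $n=n_X\le n_Y$. Let uniform signs $x_i$ choose between $X_i$ and an independent copy $X_i'$, and let $F(x)$ be the resulting value of $n\widehat{\mathrm{MMD}}{}^2$.

Given the observations, $F$ is quadratic in $x$. By (7) and the Paley–Zygmund inequality, $F^2\ge\frac12\mathbb E_xF^2$ with conditional probability bounded below. Hence $\mathbb E_xF^2$ is tight.

Let $\psi_{ij}$ be $\psi$ evaluated at the $i$th and $j$th pairs. The coefficient of $x_ix_j$ in $F$ is $\psi_{ij}/(2(n-1))$, so

$$
\mathbb E_xF^2\ge\frac1{4(n-1)^2}\sum_{i<j}\psi_{ij}^2 .
$$

By the law of large numbers for U-statistics, the right side is at least $\frac18\mathbb E\min(\psi^2,R)-o_p(1)$ for every fixed $R$. Tightness therefore forces $\mathbb E\psi^2<\infty$. ∎
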